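# Likelihoods That Ignore the Missing-Data Mechanism with Bounded Loss of Information: A Characterization for Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing-data mechanism can be left out of the likelihood when data are missing at random (MAR). Zhou, Little and Kalbfleisch (2010) showed that it can also be left out under certain other assumptions, at the price of discarding some data. We prove a converse for categorical variables with an unrestricted joint distribution. Consider any assumption that includes missingness completely at random (MCAR) and is preserved when variables are recoded. Call a positive function of the cell probabilities and of one observed case a *mechanism-free likelihood* if its ratios have expectation one under every permitted mechanism. No functional form or smoothness is required. We show that a fixed finite list of such likelihoods can estimate a joint, marginal or conditional cell probability, with efficiency under MCAR bounded away from zero over all positive distributions, if and only if the assumption has a block-conditional structure. That is, the target must be reached through a chain of subsamples, each selected on variables that are fully observed in it and each MAR after some values are discarded. For two variables, exactly six maximal assumptions permit such estimation of the joint distribution. The characterization fails if bounded loss is weakened to identification, or if likelihoods are replaced by general M-estimation criteria.

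*Key words and phrases:* Block-conditional MAR models, categorical data, ignorability, partial likelihood, reduced likelihood.

## 1. Introduction

Every analysis of incomplete data rests on an assumption about why values are missing. Models for that process are hard to specify and to check, so assumptions that make such a model unnecessary are especially useful. This article asks which assumptions have that property in likelihood inference.

Let $Z=(Z_1,\ldots,Z_d)$, where each variable takes finitely many values, and at least two. A value $z$ of $Z$ is a *cell*. The cell probabilities $p(z)$ are positive and otherwise unrestricted. For a set $C$ of variables, $p(z_C)$ denotes the marginal probability, with $p(z_\emptyset)=1$.

The missing-data pattern $M$ takes values in a finite set $\mathcal M$, and pattern $m$ reveals the set of variables $o(m)$. The set $\mathcal M$ may omit impossible patterns, and $M$ may also record reasons for nonresponse. A *mechanism* is a conditional distribution $\psi(m\mid z)$, and $\psi(G\mid z)$ is the probability of a set $G$ of patterns. The mechanism is MCAR if $\psi(m\mid z)$ is free of $z$, and MAR if it depends only on $z_{o(m)}$. Under MAR, inference can be based on the ignorable likelihood $p(z_{o(m)})$ (Rubin, 1976).

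Zhou, Little and Kalbfleisch (2010) went beyond MAR with their block-conditional MAR (BCMAR) models. The variables are arranged in blocks, and missingness in a block may depend on all values in earlier blocks, observed or not. Their reduced likelihood drops everything after the first incomplete block of each case and needs no model for the mechanism. They asked how much information is lost, and what other restrictions on the mechanism might yield. Related sufficient conditions were given by Little and Zhang (2011) and Little, Rubin and Zangeneh (2017).

Earlier converses keep the likelihood fixed. Lu and Copas (2004) showed that, in complete families, the ignorable likelihood is valid only under MAR; see also Jaeger (2005). Morikawa, Kano and Sugasawa (2026) study laws outside MAR to which that same likelihood still applies. Completeness results for graphical models (Nabi, Bhattacharya and Shpitser, 2020) concern identification and allow the mechanism to be estimated. Here we let both the assumption and the likelihood vary.

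An *assumption* is a set $\Psi$ of mechanisms. We call it *structural* if

- **(S1)** it contains every MCAR mechanism with positive probabilities on $\mathcal M$;
- **(S2)** whenever it contains $\psi$, it contains $\psi\{m\mid f_1(z_1),\ldots,f_d(z_d)\}$ for all maps $f_j$ of the categories of $Z_j$ into themselves.

Statements about which variables missingness may depend on are of this kind. Examples are MAR, BCMAR, the permutation model of Robins (1997) and the no self-censoring model (Malinsky, Shpitser and Tchetgen Tchetgen, 2022).

A *mechanism-free likelihood* for $\Psi$ is any positive function $L(p;m,z)$, depending on $z$ only through $z_{o(m)}$, such that

$$
\sum_{m,z}p(z)\,\psi(m\mid z)\,\frac{L(p';m,z)}{L(p;m,z)}=1
\qquad\text{for all }p,\ p'\text{ and }\psi\in\Psi. \tag{1.1}
$$

To interpret (1.1), write the distribution of the observed data as $L(p)$ times a remainder. The condition says that replacing $L(p)$ by $L(p')$ gives another probability distribution. Marginal, conditional and partial likelihoods (Cox, 1975) all have this property. It implies the usual score and information identities, and it gives likelihood ratio tests with finite-sample error bounds.

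Many other functions satisfy (1.1). With complete data, take any affine family of functions $u(z)$ whose positive part is nonempty and bounded, and let $L(p)$ maximize $\sum_z p(z)\log u(z)$ over that family. The first-order condition is exactly (1.1), and $L$ need not even be a rational function of $p$.

Our main result is that this freedom adds nothing to the set of cell probabilities that can be estimated with bounded loss of information. Under a structural assumption, all of them can already be estimated in that way by selecting subsamples, conditioning, and discarding values until the remainder is MAR.

Section 2 states the result and proves sufficiency. Section 3 shows that when cell probabilities are of very different sizes, every solution of (1.1) behaves like a partial likelihood. Section 4 uses this to prove necessity. Section 5 lists all possibilities for two variables, Section 6 shows that the two main hypotheses are needed, and Section 7 discusses what remains open.

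## 2. Estimation Using Chains of Reduced Likelihoods

### 2.1 Subsample rules

A *subsample rule* consists of a base set $A$ of variables, a set $Q$ of patterns, and for each $m\in Q$ a retained set $B(m)$ with $A\subseteq B(m)\subseteq o(m)$. Put $Q_B=\{m\in Q:B(m)=B\}$. The rule is *valid* if, for every $\psi\in\Psi$,

$$
\psi(Q\mid z)\text{ depends only on }z_A,
\qquad
\psi(Q_B\mid z)\text{ depends only on }z_B\text{ for each }B. \tag{2.1}
$$

Thus selection depends only on the base, and the retained data are MAR within the subsample. The *factor* of the rule is

$$
L(p;m,z)=
\begin{cases}
p(z_{B(m)}\mid z_A),& m\in Q,\\
1,& m\notin Q.
\end{cases} \tag{2.2}
$$

The factor of a valid rule is a mechanism-free likelihood. Indeed, by (2.1), the patterns in $Q$ contribute

$$
\sum_B\sum_z p(z_A)\,p'(z\mid z_A)\,\psi(Q_B\mid z)
=\sum_z p(z_A)\,p'(z\mid z_A)\,\psi(Q\mid z)=P(M\in Q)
$$

to (1.1), and the other patterns contribute $P(M\notin Q)$.

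Call $(A,B)$ an *admissible pair* if some valid rule has base $A$ and $Q_B\ne\emptyset$. For $S\subsetneq T$, a *chain from $S$ to $T$* is a sequence of admissible pairs $(A_1,B_1),\ldots,(A_k,B_k)$ with

$$
A_1\subseteq S,\qquad A_{i+1}\subseteq B_i\quad(i<k),\qquad T\subseteq B_k. \tag{2.3}
$$

In a BCMAR model, the rule for block $j$ takes the earlier blocks as its base, selects the cases in which they are complete, and also retains the observed part of block $j$. These rules form a chain from $\emptyset$ to the set of all variables, provided complete cases are possible. The product of their factors is the block-monotone reduced likelihood.

### 2.2 Loss of information

We allow a fixed finite list of mechanism-free likelihoods, each applied to an equal share of the cases. They are automatically smooth, by Lemma 1 below.

For $h$ with $E_p h(Z)=0$, put $p_\epsilon=p(1+\epsilon h)$. Let $I(h)$ be the average over the list of

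$$
E_{p,\psi}\Big[\big\{\partial_\epsilon\log L(p_\epsilon;M,Z)\big|_{\epsilon=0}\big\}^2\Big].
$$

If a parameter $\theta$ has complete-data influence function $\varphi\neq0$, its *efficiency* is

$$
e(p,\psi)=E(\varphi^2)\inf_{h:\,E(\varphi h)\neq 0}\frac{I(h)}{\{E(\varphi h)\}^2}. \tag{2.4}
$$

This is the complete-data variance bound divided by the variance bound from the list.

**Theorem 1.** *Let $\Psi$ be structural, let $S\subsetneq T$, and let $y$ be any cell.*

*(i) Suppose there is a chain of length $k$ from $S$ to $T$. For every smooth function of the conditional distribution of $Z_T$ given $Z_S$, the $k$ factors of the chain have*

$$
e(p,\psi)\ge\delta/k\qquad\text{for all }p\text{ and all }\psi\in\Psi.
$$

*Here $\delta=\min_{i,z}\psi(Q_{B_i}\mid z)$, with $Q_{B_i}$ taken from the $i$th rule.*

*(ii) Suppose there is no such chain. Then there is a curve of positive distributions $p_t$ such that, for every finite list of mechanism-free likelihoods and every MCAR mechanism, the efficiency for*

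$$
\theta=P(Z_T=y_T\mid Z_S=y_S)
$$

*tends to zero as $t\to0$.*

Under a positive MCAR mechanism, therefore, $\theta$ can be estimated with bounded loss if and only if a chain exists. Joint and marginal probabilities correspond to $S=\emptyset$.

*Proof of (i).* Write $E_C$ for conditional expectation given $Z_C$, and put $V_C=E\{(E_Ch)^2\}$, which increases with $C$. The score of $p(z_B\mid z_A)$ is $E_Bh-E_Ah$. The $i$th factor therefore has information at least $\delta(V_{B_i}-V_{A_i})$. By (2.3),

$$
kI(h)\ge\delta\sum_i(V_{B_i}-V_{A_i})\ge\delta(V_T-V_S).
$$

For a function of the conditional distribution, $\varphi=E_T\varphi-E_S\varphi$. Hence $\{E(\varphi h)\}^2\le E(\varphi^2)(V_T-V_S)$, which gives the bound. ∎

Part (ii) is proved in Sections 3 and 4.

## 3. The Likelihood for a Single Pattern

### 3.1 A factorization of the cell probabilities

Since (1.1) holds for all positive MCAR mechanisms, it holds for each pattern separately. Fix a pattern $m$, and let $N$ be the number of cells. Products and quotients of vectors are taken cell by cell, and $1_x$ is the indicator of cell $x$.

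For any positive vector $q$, with total $|q|$, put

$$
u(q)=L(q/|q|;m,\cdot),\qquad w(q)=q/u(q).
$$

The identity for this pattern becomes

$$
\langle w(q),u(q')\rangle=|q|. \tag{3.1}
$$

Let $U$ be the span of the vectors $u(q)$, let $U_0$ be the span of their differences, and let $W=U_0^\perp$. By (3.1),

$$
w(q)\in W,\qquad U_0=\{v\in U:\langle w(q),v\rangle=0\},\qquad \dim U+\dim W=N+1. \tag{3.2}
$$

The next lemma is a finite form of the duality for log-optimal portfolios (Long, 1990; Larsson, Ramdas and Ruf, 2025).

**Lemma 1.**

*(a) The pair $(u(q),w(q))$ is the only pair of positive vectors in $\{u(1)+U_0\}\times W$ with product $q$.*

*(b) The map $u$ is smooth. The matrix $\Gamma_q(x,z)=\partial\log u(q;x)/\partial\log q(z)$ is the projection onto $U_0/u(q)$ along $W/w(q)$. This projection is orthogonal in $L^2(q)$, annihilates constants, and satisfies*

$$
q(x)\Gamma_q(x,z)=q(z)\Gamma_q(z,x). \tag{3.3}
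$$

*(c) The vectors $u(q)$ and $w(q)/|q|$ are bounded above.*

*(d) If $q=q'$ outside a set $\Lambda$ of cells, then for $y\in\Lambda$,*

$$
w(q;y)\,u(q';y)\le\sum_{z\in\Lambda}\{q(z)+q'(z)\}.
$$

*Proof.* (a) For any such pair $(\tilde u,\tilde w)$ we have $\langle\tilde w,u(q)\rangle=\langle w(q),\tilde u\rangle=|q|$. With $\rho=\tilde u/u(q)$, this gives $\sum q(\rho+1/\rho-2)=0$. Hence $\rho=1$.

(b) The derivative of $(u,w)\mapsto uw$ sends $(\dot u,\dot w)$ to $q(\dot u/u+\dot w/w)$. The spaces $U_0/u$ and $W/w$ are orthogonal in $L^2(q)$, and their dimensions add to $N$. The second contains the constants. The inverse function theorem and (a) give the result.

(c) Fix one of the two arguments in (3.1).

(d) By (3.1), the entries of $w(q)u(q')+w(q')u(q)$ sum to $|q|+|q'|$. Outside $\Lambda$, each entry is at least $2q(z)$ by the arithmetic–geometric mean inequality. Subtract these entries. ∎

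### 3.2 Cell probabilities of different orders

Call a weight function $\omega$ on the cells *separated* if its minimum is zero and no two different sets of cells of equal size have the same total weight. Let $x_0$ be the cell of weight zero, and put $q_t=t^\omega$. We write $\asymp$ when a ratio stays bounded away from zero and infinity as $t\to0$.

The tree in the next proof is the device used to count tropical critical points by Ardila-Mantilla, Eur and Penaguiao (2024); see also Agostini et al. (2023). We give a direct argument, since we need the limits of ratios and their derivatives.

**Lemma 2.** *Let $\omega$ be separated. Every sequence $t\to0$ has a subsequence along which the following holds.*

*Each cell $z$ has a path $x_0,x_1,\ldots,x_l=z$ of distinct cells, whose steps are labeled alternately "used" and "skipped," starting with either label. Each initial segment is the path to its own last cell. Define*

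$$
\alpha_z(c)=\prod_{x\to x'\ \mathrm{used}}\frac{c(x')}{c(x)},\qquad
\beta_z(c)=\frac{c(z)}{\alpha_z(c)}=c(x_0)\prod_{x\to x'\ \mathrm{skipped}}\frac{c(x')}{c(x)},
$$

*where the products run over steps of the path to $z$. Then:*

*(a) $u(q_t;z)\asymp\alpha_z(q_t)$ and $w(q_t;z)\asymp\beta_z(q_t)$.*

*(b) For all $c$ in a neighborhood of the constant vector $1$,*

$$
\frac{u(cq_t;z)}{u(q_t;z)}\to\alpha_z(c),\qquad
\Gamma_{cq_t}(z,\cdot)\to\sum_{x\to x'\ \mathrm{used}}(1_{x'}-1_x). \tag{3.4}
$$

*(c) Weights increase strictly along each path. Each end of a used step has the smallest weight among the cells that agree with it on $o(m)$.*

*Proof.* Write $u_t=u(q_t)$ and $w_t=w(q_t)$. Choose a subsequence along which all ratios $u_t(x)/u_t(z)$ and $w_t(x)/w_t(z)$ converge in $[0,\infty]$. Two cells lie in the same *$u$-level* if $u_t(x)\asymp u_t(z)$. Define *$w$-levels* likewise.

*Counting levels.* List the cells by $u$-level, with the smallest values of $u_t$ first. Choose an echelon basis of $U$, so that each basis vector $v$ equals one at its own pivot $x$ and vanishes before it. Then $u_t(x)v/u_t$ converges to a vector with the same pivot, supported on the level of $x$. These limits are linearly independent, so $U/u_t$ converges to their span $U_\infty$.

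The constant $1$ belongs to every $U/u_t$, and hence to $U_\infty$. Expanding it in the limiting basis shows that $U_\infty$ contains the indicator of each $u$-level. There are thus at most $\dim U$ such levels. In the same way, $W/w_t$ converges to a space $W_\infty$ containing the indicator of each $w$-level, and there are at most $\dim W$ of these.

*The tree.* Form a bipartite multigraph whose vertices are the levels and whose edges are the cells, each cell joining its $u$-level to its $w$-level. Around a cycle, the alternating product of $q_t=u_tw_t$ would be $\asymp1$. Separation excludes this.

The graph is therefore a forest with $N$ edges and, by (3.2), at most $N+1$ vertices. So it is a tree with exactly $N+1$ vertices. It follows that $U_\infty$ and $W_\infty$ are exactly the functions constant on $u$-levels and on $w$-levels, respectively.

Take the path of edges from $x_0$ to $z$. Label a step used if its two cells share a $w$-level, and skipped if they share a $u$-level. The labels alternate. Since $q_t(x_0)=1$, Lemma 1(c) gives $u_t(x_0)\asymp w_t(x_0)\asymp1$. Following the path proves (a).

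*Ratios.* By (3.2), $U_0/u_t$ consists of the members of $U/u_t$ with $q_t$-mean zero. Its limit is therefore $\{\xi\in U_\infty:\xi(x_0)=0\}$. Because the tree is connected, this space is complementary to $W_\infty$. Hence $\Gamma_{q_t}$ converges to the corresponding projection $\Gamma_\infty$.

Consider the equation

$$
(1+\Gamma\xi)(1+\xi-\Gamma\xi)=c.
$$

The derivative of its left side at $\xi=0$ is the identity. It therefore has a small solution $\xi$, depending smoothly on $(c,\Gamma)$ near $(1,\Gamma_\infty)$.

For $\Gamma=\Gamma_{q_t}$, Lemma 1(a) identifies the first factor as $u(cq_t)/u_t$. For $\Gamma=\Gamma_\infty$, the first factor is constant on $u$-levels and equals one at $x_0$, while the second is constant on $w$-levels. The two factors must then be $\alpha(c)$ and $\beta(c)$. Smooth dependence gives convergence of the first factor and of its logarithmic derivatives, which is (b).

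*Order.* If $\omega(x)>\omega(z)$, then (3.3) and (3.4) give

$$
\Gamma_{q_t}(z,x)=\Gamma_{q_t}(x,z)\,q_t(x)/q_t(z)\to0.
$$

An interior cell of the path to $z$ has limit $\pm1$ in (3.4), so its weight is less than $\omega(z)$. Applying this to initial segments shows that weights increase along the path.

Finally, suppose $x$ and $\tilde x$ agree on $o(m)$. Then $\Gamma_q(x,z)=\Gamma_q(\tilde x,z)$, and (3.3) gives

$$
\Gamma_q(z,x)=\Gamma_q(z,\tilde x)\,q(x)/q(\tilde x).
$$

If $\omega(\tilde x)<\omega(x)$, this tends to zero along $q_t$. So $x$ cannot be an end of a used step. ∎

## 4. Necessity of the Block-Conditional Structure

### 4.1 From paths to subsamples

Fix a cell $y$, and let $\kappa(x)=\{j:x_j=y_j\}$. Every set of variables equals $\kappa(x)$ for some $x$. Call $\omega$ *compatible with $y$* if $\kappa(x)\subsetneq\kappa(x')$ implies $\omega(x)<\omega(x')$.

Apply Lemma 2 to all patterns along a common subsequence. Each pattern then has its own path to $y$. The next lemma shows that patterns whose paths begin in the same way form a valid subsample.

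**Lemma 3.** *Let $L$ be a mechanism-free likelihood for a structural assumption, and let $\omega$ be separated and compatible with $y$. If $x\to x'$ is a used step on the path to $y$ for some pattern, then $\big(\kappa(x),\,\kappa(x)\cup\kappa(x')\big)$ is admissible.*

*Proof.* Restore the subscript $m$. For $\psi\in\Psi$, (1.1) reads

$$
\sum_{m,z}\psi(m\mid z)\,w_m(q;z)\,u_m(q';z)=|q|.
$$

Differentiate with respect to $q'(y)$, and separately with respect to $q(y)$. Using (3.3), we obtain

$$
\sum_{m,z}\psi(m\mid z)\frac{w_m(q;z)}{w_m(q';z)}\,\Gamma_{m,q'}(y,z)=0, \tag{4.1}
$$

$$
\sum_{m,z}\psi(m\mid z)\frac{u_m(q';z)}{u_m(q;z)}\,\{1_y(z)-\Gamma_{m,q}(y,z)\}=1. \tag{4.2}
$$

Take $(q,q')=(q_t,cq_t)$ in (4.1) and $(q,q')=(cq_t,q_t)$ in (4.2), and let $t\to0$. The expression in braces in (4.2) tends to

$$
1_{x_0}+\sum_{x\to x'\ \mathrm{skipped}}(1_{x'}-1_x).
$$

Its first term contributes $\sum_m\psi(m\mid x_0)=1$, which cancels the right side. Since $\beta$ is unchanged across a used step and $\alpha$ across a skipped step, the limits are

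$$
\sum_m\ \sum_{x\to x'\ \mathrm{used}}\frac{\psi(m\mid x')-\psi(m\mid x)}{\beta_{m,x}(c)}=0,
\qquad
\sum_m\ \sum_{x\to x'\ \mathrm{skipped}}\frac{\psi(m\mid x')-\psi(m\mid x)}{\alpha_{m,x}(c)}=0. \tag{4.3}
$$

The inner sums run over the path to $y$ for pattern $m$.

A *stem* $\sigma$ is an initial segment $x_0,\ldots,x_i$ of one of these paths, with $x_i\ne y$, together with the label of the step leaving $x_i$. Let $G_\sigma$ be the set of patterns having that stem. Let $G_{\sigma x'}$ be those among them whose next cell is $x'$. These sets do not depend on $\psi$.

The denominator in (4.3) for the step leaving a stem is a monomial in $c$, with exponents $\pm1$. Apart from $c(x_0)$, its variables are exactly $c(x_1),\ldots,c(x_i)$. Weights increase along paths and labels alternate, so within either identity the monomial determines the stem. Distinct monomials are linearly independent on an open set. Hence, for every stem $\sigma$ ending at $x$,

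$$
\psi(G_\sigma\mid x)=\sum_{x'}\psi(G_{\sigma x'}\mid x').
$$

Each term on the right either has $x'=y$ or belongs to a longer stem. Induction from the longest stems downward gives

$$
\psi(G_\sigma\mid x)=\psi(G_\sigma\mid y). \tag{4.4}
$$

Now let $z$ and $z'$ be any cells that agree on $\kappa(x)$. There are recodings with $f_j(x_j)=z_j$ and $f_j(y_j)=z'_j$ for every $j$. By (S2), we may apply (4.4) to the recoded mechanism, obtaining $\psi(G_\sigma\mid z)=\psi(G_\sigma\mid z')$. Thus

$$
\psi(G_\sigma\mid z)\text{ depends only on }z_{\kappa(x)}. \tag{4.5}
$$

Let $\sigma$ be the stem preceding the given used step. Set $Q=G_\sigma$ and $A=\kappa(x)$. For each possible next cell $\tilde x$, set $B(m)=A\cup\kappa(\tilde x)$ on $G_{\sigma\tilde x}$.

We check that $B(m)\subseteq o(m)$. If an end of a used step agreed with $y$ on an unobserved variable, changing that variable would lower its weight without changing its observed part. This would contradict Lemma 2(c).

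By (4.5), $\psi(Q\mid z)$ depends only on $z_A$. Likewise, $\psi(G_{\sigma\tilde x}\mid z)$ depends only on $z_{\kappa(\tilde x)}$, which is trivial when $\tilde x=y$. Each $Q_B$ is a disjoint union of such sets with $\kappa(\tilde x)\subseteq B$. So the rule is valid. ∎

### 4.2 Proof of Theorem 1(ii)

Let $\mathcal J$ be the smallest family of sets of variables that contains $S$, is closed under taking subsets, and contains $B$ whenever $(A,B)$ is admissible and $A\in\mathcal J$. Since there is no chain, $T\notin\mathcal J$. Families closed under subsets play a similar role in the study of relative entropy by Ibinson, Linden and Winter (2007).

Call a cell $x$ *common* if $\kappa(x)\in\mathcal J$, and *rare* otherwise. Then $y$ is rare. Number the cells $0,\ldots,N-1$, with common cells first and with $|\kappa|$ nondecreasing within each group. Put $H=2^{N+1}$, and give cell $i$ the weight

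$$
\omega=2^i-1+H\cdot1\{\text{cell }i\text{ is rare}\}.
$$

These weights are separated and compatible with $y$. Obtain a second separated function $\omega^*$ by permuting the weights of the rare cells so that $y$ receives the smallest of them. Put

$$
q_t=t^\omega,\qquad q_t^*=t^{\omega^*},\qquad p_t=q_t^*/|q_t^*|.
$$

Every cell that agrees with $y$ on $T$ is rare, so $p_t(y_T)/p_t(y)\to1$. Some common cell agrees with $y$ on $S$, so $\theta\to0$.

The influence function of $\theta$ is

$$
\varphi=\frac{1\{Z_T=y_T\}-\theta\,1\{Z_S=y_S\}}{p(y_S)}.
$$

Take $h=1_y-p(y)$. Then

$$
E(\varphi^2)=\frac{\theta(1-\theta)}{p(y_S)},\qquad
E(\varphi h)=\frac{p(y)(1-\theta)}{p(y_S)}.
$$

By Lemma 1(b), the score for pattern $m$ is $\Gamma_{m,p}h$, whose second moment under $p$ is $p(y)\Gamma_{m,p}(y,y)$. Under MCAR, (2.4) therefore gives

$$
e(p_t,\psi)\le\frac{p_t(y_T)}{p_t(y)(1-\theta)}\,\max\Gamma_{m,q_t^*}(y,y), \tag{4.6}
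$$

where the maximum is over patterns and likelihoods in the list.

Suppose the efficiency does not tend to zero. Then, for one likelihood and one pattern $m$, the quantity $\Gamma_{m,q_t^*}(y,y)$ stays bounded away from zero along some sequence. Pass to a subsequence on which Lemma 2 holds for both weight functions and for all patterns of this likelihood. We drop the subscript $m$.

By (3.4), the last step of the $\omega^*$-path to $y$ is used. It starts from a cell $x$ of smaller weight than $y$, so $x$ is common. Lemmas 2(a) and 1(c) give, for a constant $C_1>0$,

$$
w(q_t^*;y)\asymp w(q_t^*;x)\ge C_1t^{2^N}.
$$

The vectors $q_t$ and $q_t^*$ agree on common cells. Lemma 1(d) then gives

$$
w(q_t^*;y)\,u(q_t;y)\le2Nt^H,
\qquad\text{so that}\qquad
u(q_t;y)=O(t^{2^N}). \tag{4.7}
$$

Now consider the $\omega$-path to $y$. Its weight increments are positive and sum to $\omega(y)=H+2^{N-1}-1$. Exactly one step leads from a common cell to a rare cell, and its increment exceeds $H$. If that step were skipped, the used increments would sum to less than $2^N$, contradicting (4.7) and Lemma 2(a). So it is used.

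Lemma 3 now supplies an admissible pair $(A,B)$ with $A\in\mathcal J$ and $B\notin\mathcal J$. This contradicts the definition of $\mathcal J$. ∎

### 4.3 Composite likelihoods

For weighted products of marginal probabilities, no condition on efficiency is needed.

**Corollary 1.** *Let $\Psi$ be structural, and suppose that*

$$
L(p;m,z)=\prod_{\emptyset\ne C\subseteq o(m)}p(z_C)^{g_C(m)},
$$

*with real exponents, is a mechanism-free likelihood. Then for each pattern,*

$$
L=\prod_i p(z_{B_i}\mid z_{A_i}),\qquad A_1\subsetneq B_1\subsetneq A_2\subsetneq B_2\subsetneq\cdots,
$$

*and every pair $(A_i,B_i)$ is admissible.*

*Proof.* Fix $m$, and put $g_\emptyset=-\sum_{C\ne\emptyset}g_C$. Take any ordering of the sets of variables that respects inclusion. Number the cells according to the position of $\kappa(x)$ in this ordering, and give cell $i$ the weight $2^i-1$. Let $x^C$ be the first cell with $\kappa(x^C)=C$. Direct differentiation gives

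$$
\Gamma_{q_t}(y,\cdot)\to\sum_Cg_C\,1_{x^C}.
$$

By Lemma 2, the nonzero exponents, read in order, are $-1,+1,\ldots,-1,+1$.

If two consecutive sets in this list were not nested, they could be interchanged in another ordering that respects inclusion. That would destroy the alternation. So the sets are nested, and Lemma 3 gives admissibility. ∎

## 5. Bivariate Categorical Data

Let $d=2$, with all four patterns possible. Write $\psi_{12}$, $\psi_1$ and $\psi_2$ for the probabilities, given $z$, of observing both variables, only $Z_1$, and only $Z_2$.

**Table 1.** *Six assumptions and their likelihood contributions*

| Row | Restriction | Both observed | Only $Z_1$ | Only $Z_2$ |
|---|---|---|---|---|
| 1 | MAR | $p(z_1,z_2)$ | $p(z_1)$ | $p(z_2)$ |
| 2 | $\psi_{12}$ constant | $p(z_1,z_2)$ | 1 | 1 |
| 3 | $\psi_{12}$ free of $z_2$; $\psi_{12}+\psi_1$ constant | $p(z_1,z_2)$ | $p(z_1)$ | 1 |
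| 4 | $\psi_{12}$ free of $z_1$; $\psi_{12}+\psi_2$ constant | $p(z_1,z_2)$ | 1 | $p(z_2)$ |
| 5 | $\psi_{12}$ free of $z_2$; $\psi_1$ constant | $p(z_2\mid z_1)$ | $p(z_1)$ | 1 |
| 6 | $\psi_{12}$ free of $z_1$; $\psi_2$ constant | $p(z_1\mid z_2)$ | 1 | $p(z_2)$ |

**Corollary 2.** *A structural assumption permits estimation of the joint cell probabilities with bounded loss, in the sense of Theorem 1, if and only if it is contained in one of the six assumptions of Table 1.*

*Proof.* Rows 1–4 are single valid rules with base $\emptyset$. Rows 5 and 6 are chains of two rules. Their subsamples are disjoint, so the product of the two factors also satisfies (1.1).

Conversely, suppose first that some valid rule with base $\emptyset$ retains both variables. Patterns that retain nothing have constant total probability and can be removed from its subsample. According as both, neither or one of the single-variable patterns remain, (2.1) gives row 1, row 2, or one of rows 3 and 4.

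Otherwise, up to interchanging the variables, a shortest chain ends with the pairs $(\emptyset,\{1\})$ and $(\{1\},\{1,2\})$. The second forces $\psi_{12}$ to be free of $z_2$. In the rule for the first, $\psi(Q_{\{1\}}\mid z)$ depends only on $z_1$, $\psi(Q_{\{2\}}\mid z)$ depends only on $z_2$, and their sum is constant. Both are therefore constant. Thus one of $\psi_{12}$, $\psi_{12}+\psi_1$ and $\psi_1$ is constant, giving row 2, 3 or 5. ∎

None of the six assumptions contains another. Row 3 contains the bivariate BCMAR model. The permutation and no self-censoring models lie in none of them, since each allows $\psi_{12}$ to depend on both variables without being MAR.

As an illustration, consider the girls in the Muscatine study, as tabulated by Zhou, Little and Kalbfleisch (2010, Table 9). Let $Z_1$ and $Z_2$ be obesity in 1977 and 1981. Rows 1–6 give estimated 1981 obesity rates of 0.242, 0.216, 0.236, 0.230, 0.265 and 0.254. The first comes from their Table 10, and the others have closed forms.

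## 6. Two Examples

### 6.1 Identification without bounded loss

Let $d=3$, with all eight patterns possible. Assume only that the probability of observing exactly $Z_1$ and $Z_2$ depends on $z_1$ alone, and that the probability of a complete case depends on $z_2$ alone.

The factors $p(z_2\mid z_1)$ and $p(z_1,z_3\mid z_2)$, applied to these two patterns, are mechanism-free likelihoods. Together they determine every positive $p$.

However, the only nonempty set of patterns whose probability must be constant is $\mathcal M$. A nonempty valid rule with base $\emptyset$ therefore includes the pattern with nothing observed. Hence $Q_\emptyset$ is nonempty and must itself equal $\mathcal M$. So no chain leads from $\emptyset$ to a nonempty set, and bounded loss cannot be replaced by identification in the characterization.

### 6.2 An M-estimator where no likelihood has bounded loss

Let $d=2$, and let the population mix two types of subject in unknown proportions, with type independent of $Z$. For the first type, $Z_1$ is observed with probability $2/3$ and, independently, $Z_2$ is observed with unknown probability $\lambda(z_1)>0$. For the second type the roles are reversed. This is a mixture of BCMAR mechanisms with opposite block orders. Adding the positive MCAR mechanisms gives a structural assumption.

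Consider the criterion

$$
\ell=
\begin{cases}
\log p(z_1,z_2)+\log p(z_2\mid z_1)+\log p(z_1\mid z_2),&\text{both observed},\\
2\log p(z_j),&\text{only }Z_j\text{ observed},\\
0,&\text{neither observed}.
\end{cases}
$$

For the first type, its expectation given $Z=z$ is

$$
2\lambda(z_1)\log p(z_2\mid z_1)+\tfrac43\log p(z_1),
$$

and the second type is symmetric. The true distribution therefore uniquely maximizes $E\ell$ under every mixture, and also under MCAR.

Under MCAR, the expected negative second derivative in direction $h$ is at least $\psi_{12}E(h^2)$, and the score has second moment at most $9E(h^2)$. So the M-estimator has efficiency at least $\psi_{12}^2/9$. Yet the assumption lies in no row of Table 1. Theorem 1 is thus a statement about likelihoods and does not extend to arbitrary criteria.

## 7. Discussion

Selective discarding was introduced as a convenient way to avoid modeling the mechanism. Theorem 1 shows that, for categorical data and structural assumptions, it is also exhaustive when combined with conditioning. If no chain of valid subsamples reaches a cell probability, then no fixed finite list of mechanism-free likelihoods estimates it with bounded loss. This holds even when the data happen to be MCAR. Once it is known which variables can affect the probability of each set of patterns, checking for a chain is a finite search.

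The theorem concerns an unrestricted distribution of $Z$, and parametric restrictions may permit more. It covers likelihoods that are fixed in advance, multiply over cases, and have $p$ as their only parameter. For example, Little and Zhang (2011) allow selection on covariates that remain incomplete in the subsample. The covariate distribution in the subsample is then an extra parameter that depends on the mechanism. Our result applies to their analysis when that subsample is taken as the population.

Two questions remain open. Corollary 1 shows that a composite likelihood satisfying (1.1) depends on $p$ only through the conditional distributions of admissible pairs, and we have not proved this for all mechanism-free likelihoods. It would also be useful to characterize the assumptions that admit a mechanism-free M-estimator, since Section 6.2 shows that these include new cases.
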